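\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\ii}{\mathsf i}

\title{Hard-edge universality in the $\mathcal N=1$ supersymmetric SYK model\\ with interaction order $N/4\le q\le 3N/4$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the $\mathcal N=1$ supersymmetric Sachdev--Ye--Kitaev model with an even number $N$ of Majorana fermions, Gaussian couplings, and a supercharge of odd order $q$. Its symmetries place the supercharge in one of the Altland--Zirnbauer classes BDI, DIII, CII and CI, and numerical work indicates that the class governs the lowest energy levels. We prove this when $\binom Nq\ge 2^{(4/5+\epsilon)N}$, in particular when $N/4\le q\le 3N/4$. In this range the lowest levels, multiplied by $2^N$, converge jointly to the hard-edge process of the predicted class. This gives the limiting law of the ground state energy explicitly. For every odd $3\le q\le N-3$, including the cubic supercharge, we also prove that the degeneracies forced by symmetry are almost surely exact. We do not prove universality at fixed $q$.
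\end{abstract}

\section{Introduction}

The Altland--Zirnbauer scheme \cite{AZ} assigns a Gaussian matrix ensemble to a quantum system according to its symmetries. A chaotic system is expected to share the local spectral statistics of that ensemble. When the spectrum is mirror symmetric, the statistics at the origin, called the hard edge, distinguish classes that look the same in the bulk.

For the Sachdev--Ye--Kitaev (SYK) model the class depends on the number $N$ of fermions modulo eight \cite{YLX}. In the $\mathcal N=1$ supersymmetric model of Fu, Gaiotto, Maldacena and Sachdev \cite{FGMS}, the Hamiltonian is the square of a random supercharge $Q$ of odd order $q$. Li, Liu, Xin and Zhou \cite{LLXZ} found the class of $Q$ for $q=3$. From it they read off the degeneracies of $Q^2$ and a Laguerre ensemble for its levels, and they tested the outcome numerically. The classification was extended to all odd $q$ by Kanazawa and Wettig \cite{KW}, and it is also known for odd $N$ \cite{SY,SW}. The hard-edge predictions agree well with exact diagonalization \cite{KW,GJV}.

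A symmetry argument identifies a linear space that contains $Q$. It does not exclude further degeneracy, and it does not determine the statistics, because $Q$ is distributed on a small subspace of that space. Rigorous results on SYK spectra include the global density \cite{FTW}, the leading order of the extreme eigenvalues \cite{He1,BKM}, and mesoscopic laws for even $q\ll\sqrt N$ \cite{BC}. These concern scales far above the level spacing. For even $q$, He \cite{He2} proved eigenvector delocalization and showed that multiplicities are at most two. To our knowledge, no hard-edge limit theorem has been published for an interacting SYK model.

In this paper we prove the hard-edge prediction in all four classes that occur for even $N$, for Gaussian couplings and $\binom Nq\ge2^{(4/5+\epsilon)N}$. At $q\approx N/4$ the couplings span an exponentially small fraction of the dimensions of the symmetry class. We also prove that the degeneracies listed in \cite{LLXZ,KW} are exact for every even $N$ and every odd $3\le q\le N-3$.

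The main step concerns random superpositions of eigenstates. We bound their probability density and conclude that they lie close to typical Gaussian vectors. This needs a mesoscopic upper bound on a determinant and no microscopic local law. The idea of comparing small-ball probabilities with volumes comes from work on delocalization such as \cite{RV}, and the continuation in the spectral parameter follows \cite{ESY}. We then derive a loop equation and show that it determines the limit. This strategy, including the passage to a Calogero--Sutherland type equation for ratios of characteristic polynomials, is that of Bourgade and Huang \cite{BH} for the bulk and the soft edge. We prove the hard-edge statement that we need by a maximum principle.

The paper is arranged as follows. Section \ref{sec:model} defines the model and the Gaussian ensembles. Section \ref{sec:class} states the two theorems and proves the one on degeneracies. Section \ref{sec:edge} proves universality, and Section \ref{sec:out} lists open problems. Appendix \ref{app:gauss} recalls some Gaussian inequalities, and Appendix \ref{app:loop} recovers the eigenvalue distribution from the loop equation.

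\section{The models}\label{sec:model}

\subsection{The $\mathcal N=1$ supercharge}

Let $N$ be even and $L=2^{N/2}$. Let $\gamma_1,\dots,\gamma_N$ be Hermitian matrices on $\mathbb C^L$ with $\{\gamma_j,\gamma_k\}=2\delta_{jk}$. For $I=\{j_1<\dots<j_k\}\subset[N]$ put $\Gamma_I=i^{k(k-1)/2}\gamma_{j_1}\cdots\gamma_{j_k}$. These are Hermitian involutions, and
\[
\Gamma_I\Gamma_{I'}=(-1)^{|I||I'|-|I\cap I'|}\Gamma_{I'}\Gamma_I .
\]
For odd $q$ the model is
\begin{equation}
Q=\frac1{\sqrt m}\sum_{|I|=q}J_I\Gamma_I,\qquad H=Q^2,\qquad m=\binom Nq,
\end{equation}
with independent standard real Gaussian couplings $J_I$.

The parity $\Lambda=\Gamma_{[N]}$ anticommutes with $Q$. There is an antiunitary $T_+$ with $T_+\gamma_jT_+^{-1}=(-1)^{(q-1)/2}\gamma_j$ for all $j$, and it commutes with $Q$. Put $T_-=T_+\Lambda$ and $\tau_\pm=T_\pm^2$. These signs and the resulting classes are as follows \cite{LLXZ,KW}.
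\begin{center}
\begin{tabular}{c|c|c|c|c|c|c|c}
$N\bmod8$, $q\equiv3\ (4)$&$N\bmod 8$, $q\equiv1\ (4)$&Class&$\tau_+$&$\tau_-$&$\beta$&$\mu$&$2d$\\\hline
0&0&BDI&$+1$&$+1$&1&$-1/2$&2\\
2&6&DIII&$-1$&$+1$&4&0&4\\
4&4&CII&$-1$&$-1$&4&1&4\\
6&2&CI&$+1$&$-1$&1&0&2
\end{tabular}
\end{center}
In each row
\begin{equation}\label{indices}
d^2=\beta,\qquad d\tau_+=2-\beta,\qquad d(\tau_++\tau_-)=-4\mu .
\end{equation}
Since $\det Q$ is a nonzero polynomial in the couplings, $Q$ is almost surely invertible. By mirror symmetry and Kramers' theorem, the spectrum of $H$ consists of levels $0<E_1\le\dots\le E_M$, each repeated $2d$ times, where $M=L/(2d)$.

\subsection{The Gaussian ensembles}

The Hermitian matrices that commute with $T_+$ and anticommute with $\Lambda$ form the real span $\mathcal V$ of the $\Gamma_I$ with $|I|\equiv q\pmod4$. The Gaussian ensemble of the class is therefore
\begin{equation}
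Q_0=\frac2L\sum_{|I|\equiv q\ (4)}J_I\Gamma_I .
\end{equation}
The levels of $Q_0^2$ have the Laguerre density \cite{AZ}, \cite[Appendix B]{LLXZ}
\begin{equation}\label{laguerre}
\text{const}\cdot\prod_{j<k}|E_j-E_k|^\beta\prod_{j=1}^ME_j^{\mu}e^{-\beta ME_j/2}.
\end{equation}
Under this law, for each $k$, the vector $2^N(E_1,\dots,E_k)$ has a limit in distribution \cite{RR}. We denote it by $(y_1^{\beta,\mu},\dots,y_k^{\beta,\mu})$. These are the first points of the hard-edge, or Bessel, process.

\section{Random matrix classification}\label{sec:class}

\subsection{Statements}

\begin{theorem}\label{thm:edge}
Fix $\epsilon>0$. Let $N\to\infty$ along pairs $(N,q)$, with $N$ even and $q$ odd, that belong to one row of the table and satisfy
\begin{equation}\label{range}
\binom Nq\ge2^{(4/5+\epsilon)N}.
\end{equation}
Then for every fixed $k$ the levels of the supersymmetric SYK Hamiltonian satisfy
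\[
2^N(E_1,\dots,E_k)\longrightarrow(y_1^{\beta,\mu},\dots,y_k^{\beta,\mu})\quad\text{in distribution.}
\]
\end{theorem}

The binary entropy of $1/4$ is $0.811\ldots$, so \eqref{range} holds with $\epsilon=0.01$ when $N/4\le q\le3N/4$ and $N$ is large. The laws of $y_1^{\beta,\mu}$ are classical \cite{Ed,Fo}. Under \eqref{range} they give the distribution of the supersymmetry-breaking energy.
\begin{center}
\begin{tabular}{c|c|c|c}
Class&BDI&CI, DIII&CII\\\hline
$\lim\mathbb P(2^NE_1>s)$&$e^{-s/8-\sqrt s/2}$&$e^{-s/8}$&$e^{-s/8}\cosh(\sqrt s/2)$
\end{tabular}
\end{center}

The second theorem holds at finite $N$ and includes the cubic model of \cite{LLXZ}.

\begin{theorem}\label{thm:deg}
Let $N$ be even and $q$ odd, with $3\le q\le N-3$. Almost surely every eigenvalue of $H$ has multiplicity exactly $2d$.
\end{theorem}

\subsection{Degeneracy of the Hamiltonian}

\begin{proof}[Proof of Theorem \ref{thm:deg}]
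We must show that the eigenvalues of $Q$ have multiplicity $d$. We start from a commuting family, as in \cite[Lemma 3.1]{He2}. Put $p=N/2-1$ and $l=(q-1)/2$, so that $1\le l\le p-1$. The operators $\gamma_1$ and $Z_j=i\gamma_{2j}\gamma_{2j+1}$, $1\le j\le p$, have one-dimensional joint eigenspaces, labelled by signs $(\sigma,s_1,\dots,s_p)$. The supercharge
\[
Q_c=\gamma_1\sum_{K\subset[p],\,|K|=l}c_K\prod_{j\in K}Z_j
\]
has as eigenvalues the linear forms $\sigma\sum_Kc_K\prod_{j\in K}s_j$ in $c$. Each form occurs exactly twice, at $(\sigma,s)$ and at $((-1)^l\sigma,-s)$. Having an eigenvalue of multiplicity at least three is an algebraic condition on the couplings, and it fails for some $Q_c$. So it has probability zero. Together with Kramers' theorem this settles $d=2$.

Now let $d=1$. The connected group $SO(N)$ acts on the couplings and preserves the polynomial $\det(x-Q)$ in $(x,J)$. It therefore fixes each irreducible factor, taken monic in $x$. Conjugations by $\gamma_1\gamma_N$ and $\gamma_{2j}\gamma_N$ belong to this action and permute the $L/2$ linear forms transitively. Hence every factor has degree at least $L/2$ in $x$, and $\det(x-Q)$ is either squarefree or a perfect square. In the first case its discriminant is a nonzero polynomial and we are done. So it suffices to find one supercharge with one simple eigenvalue.

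Form a set $X$ from $\{2,4,\dots,2p\}$ by adding $1$ if $l$ is even, and then adding $N$ if this is needed to make $|X|$ odd. Then $\Gamma_X$ commutes with $Q_c$ and anticommutes with every $Z_j$. In the four cases of the table with $d=1$, one checks that $|X|\equiv q\pmod 4$. Thus $k=1+\frac12\bigl||X|-q\bigr|$ is odd. Choose disjoint two-element sets $B_1,\dots,B_k$ that avoid $N$, inside $X$ if $|X|\ge q$ and inside $[N]\setminus X$ otherwise. There is room because $3\le q\le N-3$. Put
\[
Y_j=\Gamma_{I_j},\qquad I_j=X\,\triangle\bigcup_{j'\ne j}B_{j'} .
\]
The sets $I_j$ have size $q$ and pairwise intersections of size $q-2$. So the $Y_j$ commute, and their product is $\pm\Gamma_X$. A product of distinct $Y$'s that contains $Y_j$ anticommutes with $Z_a$ whenever $B_j$ meets $\{2a,2a+1\}$, and such an $a$ exists.

Let $w$ be the joint eigenvector with all signs positive. The $2^k$ vectors $\prod_{j\in K}Y_jw$, $K\subset[k]$, are then orthogonal eigenvectors of $Q_c$. Take all $c_K=1$. The top eigenspace of $Q_c$ is spanned by $w$ and $\Gamma_Xw$, so it lies in the span of these vectors. On this span, $Q_c+\delta\sum_jY_j$ acts as a diagonal matrix plus $\delta$ times the adjacency matrix of the $k$-cube. For $\delta>0$ its top eigenvalue there is simple, by the Perron--Frobenius theorem. For small $\delta$ it also exceeds all eigenvalues on the orthogonal complement.
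\end{proof}

\section{Hard-edge statistics}\label{sec:edge}

In this section we prove Theorem \ref{thm:edge}. We regard $\mathbb C^L$ as a real Euclidean space $W$ of dimension $n=2L$. All traces, determinants and transposes refer to $W$. Multiplication by $i$ on $\mathbb C^L$ becomes an orthogonal matrix $\ii$, and resolvents act on the complexification of $W$. We write $\|\cdot\|$ and $\|\cdot\|_2$ for the operator and Hilbert--Schmidt norms, and $\langle X\rangle=n^{-1}\Tr X$.

We may assume $\epsilon\le1/10$, and we take $N$ large. Set
\begin{equation}
\eta_0=n^{-2/5},\quad r=n^{3/10+\epsilon/2},\qquad\text{and note that}\quad m\ge cn^{8/5+2\epsilon},\quad r^2n/m\le Cn^{-\epsilon}.
\end{equation}
The symbol $\delta_N$ denotes any deterministic quantity that decays faster than every power of $N$. An event is \emph{overwhelming} if its probability is at least $1-e^{-n^c}$ for some $c>0$.

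\subsection{Covariance of the supercharge}

Let $\cP$ consist of the $n^2$ orthogonal matrices $\Gamma_I$, $\ii\Gamma_I$, $T_+\Gamma_I$ and $\ii T_+\Gamma_I$, with $I\subset[N]$. They are closed under products up to sign, satisfy $P^T=\pm P$, and commute or anticommute in pairs. All except the identity are traceless. So they form an orthogonal basis of the $n\times n$ matrices, and
\begin{equation}\label{complete}
\sum_{P\in\cP}PXP^T=n\Tr X,\qquad \sum_{P\in\cP}PXP=nX^T,\qquad \frac1m\sum_{|I|=q}|\Tr X\Gamma_I|^2\le\frac nm\|X\|_2^2 .
\end{equation}
The covariance map $\Phi(X)=m^{-1}\sum_{|I|=q}\Gamma_IX\Gamma_I$ satisfies $\Phi(P)=\kappa_PP$. Computing its Hilbert--Schmidt norm gives $\sum_P\kappa_P^2=n^2/m$. We have $\E Q_{ik}Q_{lj}=n^{-1}\sum_P\kappa_PP_{ij}P_{kl}$, and the left side is symmetric in $i,k$. Hence there are two expansions,
\begin{equation}\label{twoforms}
\Phi(X)=\frac1n\sum_P\kappa_P\Tr(P^TX)P=\frac1n\sum_P\kappa_PPX^TP .
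\end{equation}

Split $\cP=\cG\cup\cL\cup\cR$ according to whether $\min(|I|,N-|I|)$ is zero, lies in $[1,N^{1/3}]$, or is larger. The eight elements $g\in\cG$ are the symmetries: $\kappa_g=\pm1$ and $gQ=\kappa_gQg$. For the others,
\begin{equation}\label{kappa}
|\cL|=n^{o(1)},\qquad |\kappa_P|\le0.53\ \text{ on }\cL,\qquad|\kappa_P|\le\delta_N\ \text{ on }\cR .
\end{equation}
To see this, note that \eqref{range} forces $p=q/N\in[0.24,0.76]$. We have $|\kappa_P|=|k_j|$ with $j=\min(|I|,N-|I|)$, where $k_j$ is the mean of $(-1)^{|A\cap B|}$ over $|A|=q$ and $|B|=j$. Comparison with sampling with replacement gives $k_j=(1-2p)^j+O(j^2/N)$, which handles $\cL$. Next, $k_j\,\mathbb P(\mathrm{Bin}(N,p)=q)$ is the coefficient of $x^q$ in $(1-p-px)^j(1-p+px)^{N-j}$. Bounding this polynomial on $|x|=1$ gives $|k_j|\le(N+1)(p^2+(1-p)^2)^j$, which handles $\cR$.

Define
\begin{equation}
\Pi(X)=\frac1n\sum_{g\in\cG}\kappa_g\Tr(g^TX)g,\qquad
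\Theta(X)=\frac1n\sum_{P\in\cG\cup\cL}\kappa_PPX^TP,\qquad
\Xi=\Phi-\Pi-\Theta .
\end{equation}
Relabelling the sums shows that $\Xi(gXg'^T)=\kappa_g\kappa_{g'}\,g\,\Xi(X)g'^T$ for $g,g'\in\cG$.

An element $P\in\cP$ lies in $\mathcal V$ exactly when $P^T=P$ and $gPg^T=\kappa_gP$ for all $g\in\cG$. So the covariance map of $Q_0$ is $\Phi_0(X)=n^{-2}\sum_{g,P}\kappa_g\,gPg^TX(P^T+P)$. By \eqref{complete},
\begin{equation}\label{phi0}
\Phi_0(X)=\Pi(X)+\frac1n\sum_{g\in\cG}\kappa_ggX^Tg,\qquad
(\Phi-\Phi_0)(X)=\Xi(X)+\frac1n\sum_{P\in\cL}\kappa_PPX^TP .
\end{equation}

\subsection{Density of states}

For $z=x+i\eta$ put $G(z)=(Q-z)^{-1}$ and $R_z=((Q-x)^2+\eta^2)^{-1}$. By mirror symmetry, $\langle G(i\eta)\rangle=iv(\eta)$ with $v(\eta)=\eta\langle R_{i\eta}\rangle$. The semicircle value $v_*(\eta)\in(0,1]$ solves $v_*^2+\eta v_*=1$. Put $\ell(\eta)=-v_*^2-2\log v_*$. Then $\ell'=2v_*$, and $\ell(\eta)=2\log\eta+o(1)$ as $\eta\to\infty$.

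\begin{lemma}\label{lem:det}
There is an overwhelming event $\Omega$ on which $\|Q\|\le2\sqrt n$ and
\[
\log\det R_{x+i\eta}^{-1}\le n\ell(\eta)+Cn^{3/5}\qquad\text{for all }|x|\le\eta_0,\ 0<\eta\le n^2 .
\]
\end{lemma}

\begin{proof}
The first bound follows from $\|Q\|_2^2=n|J|^2/m$. Let $\eta\ge\eta_0$, $G=G(i\eta)$ and $\bar v=\E v$. Conjugation by any $\gamma_j$ preserves the law of $Q$, so $\E G=i\bar v$ is a scalar. Gaussian integration by parts gives
\begin{equation}\label{sd}
\bar v^2+\eta\bar v-1=\E\langle G\,\Phi(G-\E G)\rangle .
\end{equation}
We estimate $\theta^2=\E\|\Phi(G-\E G)\|^2$ by \eqref{pisier}. The derivatives $A_I=-m^{-1/2}\Phi(G\Gamma_IG)$ are complex symmetric, so the two norms in \eqref{pisier} are equal. Enlarging the sum from the $\Gamma_I$ to all of $\cP$ and using \eqref{complete}, we get
\[
\sum_IA_IA_I^*\le\frac n{m^3}\sum_{I,I'}\Tr(G\Gamma_I\Gamma_{I'}G^*)\,\Gamma_IGG^*\Gamma_{I'}\le\frac{n^2}{m^2\eta^2}\Phi(R_{i\eta}).
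\]
The last step holds because the Gram matrix of the $G\Gamma_I$ has norm at most $n/\eta^2$. Since $\eta R_{i\eta}=\operatorname{Im}G$, we obtain $\theta^2\le CNn^2m^{-2}\eta^{-3}(\bar v+\theta)$. Hence
\[
\theta\le n^{-\epsilon}(\eta_0/\eta)^{3/2}(1+\bar v).
\]

Let $V=\sup_{\eta\ge\eta_0}\bar v<\infty$. We have $|v-\bar v|\le\|\Phi(G-\E G)\|$, $\langle|G|\rangle\le C\int_\eta^\infty v(s)\,ds/s$ and $v(s)\le1/s$. So $\langle|G|\rangle$ has $L^2$ norm at most $CN(1+V)$, and \eqref{sd} gives
\[
|\bar v^2+\eta\bar v-1|\le CNn^{-\epsilon}(\eta_0/\eta)^{3/2}(1+V)^2 .
\]
This implies first $V\le2$ and then, as $v_*+\eta\ge1$, that $|\bar v-v_*|\le(\eta_0/\eta)^{3/2}$. Integrating from $\eta=\infty$ yields $\E\log\det(Q^2+\eta^2)\le n\ell(\eta)+4n^{3/5}$.

By \eqref{complete}, this log-determinant has Lipschitz constant at most $n/(\sqrt m\,\eta_0)\le Cn^{3/5-\epsilon}$ in $J$. Gaussian concentration on a polynomially fine grid proves the claim for $x=0$ and $\eta_0\le\eta\le2n^2$. Finally, pairing the eigenvalues $\pm\lambda$ shows that $\det R_{x+i\eta}^{-1}\le\det(Q^2+(\eta+\eta_0)^2)$ for $|x|\le\eta_0$. Since $\ell'\le2$, the lemma follows.
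\end{proof}

\subsection{Typical vectors}

For pairs $\xi=(\xi_1,\xi_2)$ and $h=(h_1,h_2)$ in $W^2$, let $D(\xi,h)$ be the $2\times2$ block matrix with blocks $(\Phi-\Pi)(\xi_ah_b^T)$. Then $D(h,\xi)=D(\xi,h)^T$, and by \eqref{twoforms}
\begin{equation}\label{Dnorm}
\|D(\xi,h)\|_2^2=\frac1n\sum_{a,b}\sum_{P\notin\cG}\kappa_P^2\,(\xi_a^TPh_b)^2 .
\end{equation}

\begin{lemma}\label{lem:typ}
There is a closed set $\cA\subset W^2$ of standard Gaussian measure at least $1/2$ such that every $u$ with $\dist(u,\cA)\le r+1$ satisfies, for $a,b\in\{1,2\}$,
\[
\|D(u,u)\|_2\le1.1\,r,\qquad\|\Xi(u_au_b^T)\|\le\delta_N,\qquad|u_a^TPu_b|\le Cr\sqrt n\quad(P\notin\cG).
\]
\end{lemma}

\begin{proof}
Let $\cA$ be the set of $\xi$ such that, for all $a,b$,
\begin{itemize}
\item[(i)] $|\xi_a^TP\xi_b-\delta_{ab}\Tr P|\le N\sqrt n$ for all $P\in\cP$;
\item[(ii)] $n^{-1}\sum_{P\in\cR}\kappa_P^2(\xi_a^TPw)^2\le\delta_N|w|^2$ for all $w\in W$;
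\item[(iii)] $\|\Xi(\xi_a\xi_b^T)\|\le\delta_N$.
\end{itemize}
Property (i) holds with probability $1-o(1)$ by \eqref{hw}. For (ii), apply \eqref{pisier} to the matrix with columns $n^{-1/2}\kappa_PP^T\xi_a$, $P\in\cR$. The two norms there are at most $n/m$ and $\max_{\cR}\kappa_P^2$.

For (iii), note that $\|\Xi(1)\|=\|\Theta(1)\|\le n^{-1+o(1)}$. If $\xi_a'$ is an independent copy of $\xi_a$, then $\xi_a\xi_a^T-\xi_a'\xi_a'^T=xy^T+yx^T$, where $x,y=(\xi_a\pm\xi_a')/\sqrt2$ are independent standard Gaussians. By Jensen's inequality it therefore suffices to bound $\E\|\Xi(xy^T)\|$. We have $\E\|\Pi(xy^T)\|\le Cn^{-1/2}$. The matrix $(\Xi+\Pi)(xy^T)$ has coefficient tensor
\[
Z_{ijkl}=\frac1n\sum_{P\in\cR}\kappa_PP_{il}P_{kj},
\]
to which we apply \eqref{chaos}. The flattening $il|jk$ has norm $\max_\cR|\kappa_P|$. The flattenings $i|jkl$ and $ikl|j$ have squared norm $n^{-1}\sum_\cR\kappa_P^2\le n/m$. For $ik|jl$, the sum over all of $\cP$ is the covariance matrix of $Q$, which has norm $n/m$, and each of the $n^{o(1)}$ omitted terms has norm at most $1/n$. So $\E\|\Xi(xy^T)\|\le\delta_N$. By Markov's inequality, $\cA$ has measure at least $1/2$ for a suitable $\delta_N$.

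Now let $u=\xi+h$ with $\xi\in\cA$ and $|h|\le r+1$. The third claim follows from (i). For $w\in W$, let $A(w)$ be the $n\times m$ matrix with columns $m^{-1/2}\Gamma_Iw$. Then
\[
\Phi(ww'^T)=A(w)A(w')^T,\qquad\|A(w)\|_2=|w|,\qquad\|A(w)\|\le\sqrt{n/m}\,|w| .
\]
Thus $\|D(h,h)\|_2\le\sqrt{n/m}\,|h|^2=o(r)$. By (i) and \eqref{Dnorm}, $\|D(\xi,\xi)\|_2\le2Nn/\sqrt m=o(r)$. Also by (i), the Gram matrix of the vectors $P^T\xi_a$, with $P\in\cL$ and $a=1,2$, has norm $n(1+o(1))$. Together with (ii) and \eqref{kappa}, this gives $\|D(\xi,h)\|_2\le(0.53+o(1))|h|$. The first claim follows by expanding $D(u,u)$.

Finally, $\|(\Pi+\Theta)(ww'^T)\|\le n^{-1+o(1)}|w||w'|$, so (iii) gives $\|A(\xi_a)\|\le n^{o(1)}$. Therefore
\[
\|\Xi(u_au_b^T-\xi_a\xi_b^T)\|\le n^{o(1)}\bigl(r\sqrt{n/m}+r/\sqrt n\bigr)\le\delta_N,
\]
which proves the second claim.
\end{proof}

\subsection{Low-energy states}

Let $\cB$ be the algebra of $2\times2$ block matrices on $W^2$ whose blocks lie in the span of $\cG$. It has dimension $32$ and is closed under transposition. For $\phi\in W^2$, let $O(\phi)$ be the Hilbert--Schmidt projection of $\phi\phi^T$ onto $\cB$. For $B\in\cB$ we have
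\[
\Tr BO(\phi)=\phi^TB\phi,\qquad O(B\phi)=BO(\phi)B^T .
\]
Taking for $B$ the spectral projections of $O(\phi)$ shows that $O(\phi)\ge0$. When $O(\phi)$ is invertible, we call $u=O(\phi)^{-1/2}\phi$ the \emph{frame} of $\phi$. It satisfies $O(u)=1$. This means that the sixteen vectors $gu_a$ are orthogonal and have length $\sqrt n$.

Let $\zeta_1,\zeta_2$ be independent standard Gaussian vectors in $W$, independent of $Q$. Put
\[
\phi_a=R_{z_a}^{1/2}\zeta_a,\qquad z_a=x_a+i\eta_a\in\mathcal Z=\{x+i\eta:\ |x|\le\eta_0,\ n^{-2}\le\eta\le n^2\}.
\]

\begin{proposition}\label{prop:frame}
On an overwhelming event, for all $z_1,z_2\in\mathcal Z$, the frame $u$ of $\phi=(\phi_1,\phi_2)$ exists and $\dist(u,\cA)\le r+1$.
\end{proposition}

\begin{proof}
In the first two steps $z_1,z_2$ are fixed, and we write $O=O(\phi)$.

\emph{Step 1: the bounds $n^{-8}\le O\le n^6$ hold on an overwhelming event.} The upper bound follows from $\Tr O=|\phi|^2\le n^4|\zeta|^2$. Every $B\in\cB$ satisfies $\|B\|_2^2\ge n\|B\|^2/32$, so a nonzero orthogonal projection $B\in\cB$ has rank at least $n/32$. On $\Omega$, the conditional covariance of $\phi$ is at least $1/(2n^4)$. Hence $|B\phi|\ge n^{-3}$, except with conditional probability $e^{-cn}$. Using an $n^{-7}$-net of these projections, which has polynomial size, we get $|B\phi|\ge n^{-3}/2$ for all of them. Now take for $B$ the lowest spectral projection of $O$.

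\emph{Step 2: a forbidden shell.} Let $\mathcal F\subset W^2$ be the set where $n^{-8}\le O\le n^6$ and $r\le\dist(u,\cA)\le r+1$. We claim that
\begin{equation}\label{shell}
\mathbb P(\Omega,\ \phi\in\mathcal F)\le e^{-r^2/20}.
\end{equation}
Put $\Upsilon=\operatorname{diag}(\eta_1^2,\eta_2^2)\in\cB$ and $\bar\ell=\ell(\eta_1)+\ell(\eta_2)$. We write down the Gaussian density of $\phi$ given $Q$ and bound its normalization by Lemma \ref{lem:det}. This gives
\begin{equation}\label{firstmoment}
\mathbb P(\Omega,\ \phi\in\mathcal F)\le\frac{e^{n\bar\ell/2+Cn^{3/5}}}{(2\pi)^n}\int_{\mathcal F}e^{-\frac12\Tr\Upsilon O}\;\E\, e^{-\frac12\sum_a|(Q-x_a)\phi_a|^2}\,d\phi .
\end{equation}

Fix $\phi\in\mathcal F$. The vector $(Qu_1,Qu_2)$ has covariance $1+D$, where $D=D(u,u)$. Let $\tilde O=\Gamma_IO\Gamma_I\in\cB$, which is the same for all $|I|=q$. Then $(Q\phi_1,Q\phi_2)$ has covariance $\Sigma=\tilde O^{1/2}(1+D)\tilde O^{1/2}$. The shifts $x_a\phi_a$ can only decrease the expectation in \eqref{firstmoment}, so it is at most
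\[
\det(1+\Sigma)^{-1/2}=\det(1+O)^{-1/2}\det(1+Y)^{-1/2},\qquad Y=BDB,\quad B=\tilde O^{1/2}(1+\tilde O)^{-1/2}.
\]
Since $D$ is orthogonal to $\cB$, we have $\Tr Y=0$. Since $1+D\ge0$, we have $1+Y\ge(1+n^6)^{-1}$. The block matrix $(\Theta(u_au_b^T))_{ab}$ has rank $n^{o(1)}$, so by Lemma \ref{lem:typ} all but $n^{o(1)}$ eigenvalues of $Y$ exceed $-1/4$. For $y\ge-1/4$ one has $\log(1+y)\ge y-\frac23y^2$. Therefore
\begin{equation}\label{gain}
-\tfrac12\log\det(1+Y)\le\tfrac13\|D\|_2^2+n^{o(1)}\le0.405\,r^2 .
\end{equation}

The function $\log\det(1-(1+O)^{-1})-\Tr\Upsilon O$ is concave on positive definite matrices. It is stationary at $O=\operatorname{diag}(v_*(\eta_a)/\eta_a)$, where it equals $-2n-n\bar\ell$. Hence
\[
\det(1+O)^{-1/2}e^{-\frac12\Tr\Upsilon O}\le e^{-n-n\bar\ell/2}\det O^{-1/2}.
\]
Inserting this and \eqref{gain} into \eqref{firstmoment}, and using $n^{3/5}=o(r^2)$, we obtain
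\[
\mathbb P(\Omega,\ \phi\in\mathcal F)\le e^{0.41r^2}(2\pi e)^{-n}\int_{\mathcal F}\det O^{-1/2}\,d\phi .
\]

Because $\cB$ has bounded dimension, we can split $\mathcal F$ into $n^C$ pieces such that on each piece $\|B_*^{-1}O^{1/2}-1\|\le1/n$ for a fixed positive $B_*\in\cB$. On such a piece substitute $\xi=B_*^{-1}\phi$. Then $\det O^{-1/2}d\phi\le C\,d\xi$ and $|\xi-u|\le\sqrt{2/n}$. So $|\xi|^2\le2n+5$, and $(2\pi e)^{-n}d\xi$ is at most a constant times the standard Gaussian measure. Moreover $\dist(\xi,\cA)\ge r-1$. By \eqref{iso}, the probability is at most $n^Ce^{0.41r^2-(r-1)^2/2}$. This proves \eqref{shell}.

\emph{Step 3: continuation.} At $z_1=z_2=in^2$ we have $|n^2\phi-\zeta|\le Cn^{-3}|\zeta|$ on $\Omega$. By \eqref{iso} and \eqref{hw}, the bounds $\dist(\zeta,\cA)\le r/4$ and $\|O(\zeta)-1\|\le n^{-1/4}$ hold on an overwhelming event. They give $|u-\zeta|\le Cn^{1/4}$, and so $\dist(u,\cA)<r$ at this point.

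Apply Steps 1 and 2 at all points of a grid of mesh $n^{-K}$ in $\mathcal Z^2$ that contains this point. When $|\zeta|\le n$, the map $(z_1,z_2)\mapsto u$ has derivative at most $n^C$ wherever $O\ge n^{-8}/2$, with $C$ independent of $K$. For a large constant $K$, the frame therefore exists everywhere and moves by less than $1$ across each cell of the grid. The distance to $\cA$ cannot jump over $[r,r+1]$. So it stays below $r$ on the grid and below $r+1$ everywhere.
\end{proof}

Each $\phi_a$ is a linear combination of the vectors $gu_b$, and the squares of the coefficients sum to $|\phi_a|^2/n$. Lemma \ref{lem:typ} and the transformation rule for $\Xi$ show that, on the event of the proposition,
\[
\|\Xi(\phi_1\phi_2^T)\|\le\delta_N|\phi_1||\phi_2|/n,\qquad|\phi_a^TP\phi_b|\le n^{-1/8}|\phi_a||\phi_b|\quad(P\in\cL).
\]
By Markov's inequality, for $Q$ in an overwhelming subset of $\Omega$ these bounds fail with conditional probability at most $e^{-n^c}$. We average over $\zeta$ for such $Q$. The exceptional set contributes negligibly, since $n^{-4}/2\le R_z\le n^4$. We obtain, for all $z,z_1,z_2\in\mathcal Z$ and $P\in\cL$,
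\begin{align}
\E_\zeta\bigl[\|\Xi(\phi_1\phi_2^T)\|\,|\phi_1||\phi_2|\bigr]&\le\delta_Nn^{-1}\Tr R_{z_1}\Tr R_{z_2},\label{b1}\\
\Tr(R_{z_1}PR_{z_2}P^T)&\le2n^{-1/4}\Tr R_{z_1}\Tr R_{z_2},\label{b2}\\
|\Tr PR_z|&\le2n^{-1/8}\Tr R_z.\label{b3}
\end{align}

\subsection{Comparison with the Gaussian ensemble}

Let $\E'$ denote the average over independent copies $Q'$ and $Q_0'$ of $Q$ and $Q_0$. Integration by parts in the two ensembles differs by the bilinear forms
\begin{align*}
\Delta_1(F_1,F_2)&=\E'\bigl[\Tr(Q'F_1Q'F_2)-\Tr(Q_0'F_1Q_0'F_2)\bigr],\\
\Delta_2(F_1,F_2)&=\E'\bigl[\Tr(Q'F_1)\Tr(Q'F_2)-\Tr(Q_0'F_1)\Tr(Q_0'F_2)\bigr].
\end{align*}
Fix $c_0>0$ and put $U=\int_{c_0/n}^{n^2}\langle R_{is}\rangle\,ds=\int_{c_0/n}^{n^2}v(s)\,ds/s$.

\begin{proposition}\label{prop:comp}
Uniformly in real $\eta_1,\eta_2$ with $c_0/n\le|\eta_a|\le n^2$, and for $j=1,2$,
\[
\E|\Delta_j(G(i\eta_1),G(i\eta_2))|\le\delta_N\,n\,(1+\E U^2).
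\]
\end{proposition}

\begin{proof}
We take $\eta_a>0$; the other signs are treated in the same way. Since $|\Delta_j(F_1,F_2)|\le C\|F_1\|_2\|F_2\|_2$, we may replace $G(i\eta)$, at a cost $O(1)$, by
\[
G(i\eta)-G(in^2)=\int_\eta^{n^2}K_sR_{is}\,ds,\qquad K_s=-i\,\frac{Q+is}{Q-is}.
\]
The matrices $K_s$ are unitary. Let $F_a=K_{s_a}R_{is_a}$, $z_a=is_a$ and $\psi_a=K_{s_a}\phi_a$, so that $\E_\zeta\psi_a\phi_a^T=F_a$. As $Q'$ and $Q_0'$ are symmetric,
\[
\Delta_1(F_1,F_2)=\E_\zeta\,\psi_2^T(\Phi-\Phi_0)(\phi_1\phi_2^T)\psi_1,\qquad
\Delta_2(F_1,F_2)=\E_\zeta\,\psi_1^T(\Phi-\Phi_0)(\phi_1\phi_2^T)\psi_2 .
\]
Insert \eqref{phi0}. All the quantities involved are polynomially bounded in $n$, so we may assume \eqref{b1}--\eqref{b3}. By \eqref{b1}, the $\Xi$ terms contribute at most $\delta_NnU^2$ after integration over $s_1,s_2$. The remaining terms of $\Delta_1$ and $\Delta_2$ are, respectively,
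\[
\frac1n\sum_{P\in\cL}\kappa_P\Tr(PF_1)\Tr(PF_2)\qquad\text{and}\qquad\frac1n\sum_{P\in\cL}\kappa_P\Tr(F_1PF_2P^T).
\]
In an eigenbasis of $Q$ one sees that $|\Tr F_1PF_2P^T|\le\Tr R_{z_1}PR_{z_2}P^T$. By \eqref{b2}, the second sum contributes at most $n^{3/4+o(1)}U^2$.

After integration, the first sum is expressed through the values of $f(z)=\Tr PG(z)$ at $i\eta_1$, $i\eta_2$ and $in^2$. For $s\ge\eta_0$ we have $\E f(is)=0$, and the Poincar\'e inequality with \eqref{complete} gives
\[
\E|f(is)|^2\le\frac{n^2}{ms^4}\le Cn^{2-2\epsilon}.
\]
For $c_0/n\le s\le\eta_0$, the disc $|z-is|\le s/2$ lies in $\mathcal Z$, and $R_z\le4R_{is}$ on it. There \eqref{b3} bounds the harmonic function $\operatorname{Im}f(z)=\operatorname{Im}z\,\Tr PR_z$. The gradient estimate for harmonic functions gives $|f'(is)|\le Cn^{-1/8}\Tr R_{is}$. So $|f(i\eta)-f(i\eta_0)|\le Cn^{7/8}U$ for $c_0/n\le\eta\le\eta_0$. The first sum therefore contributes at most $n^{o(1)}(n^{1-2\epsilon}+n^{3/4}\E U^2)$ in expectation.
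\end{proof}

\subsection{The loop equation}

\begin{proof}[Proof of Theorem \ref{thm:edge}]
Put $y_j=2^NE_j$ and
\[
S(t)=\sum_j\frac1{y_j+t},\qquad S_2(t)=\sum_j\frac1{(y_j+t)^2}.
\]
We use the test functions
\begin{equation}\label{Psi}
\Psi=\prod_{b=1}^k\prod_j\Bigl(\frac{y_j+t_0}{y_j+t_b}\Bigr)^{\beta/2},\qquad 0<t_0<\min_bt_b,
\end{equation}
including $\Psi=1$ for $k=0$. They satisfy $0<\Psi\le1$ and are products of fixed powers of the determinants $\det(Q^2+t_b/L^2)$, $0\le b\le k$. So the gradient $\nabla\Psi\in\mathcal V$, defined by $d\Psi=\Tr(\nabla\Psi\,dQ)$, is $\Psi$ times a fixed linear combination of the resolvents $G(\pm i\sqrt{t_b}/L)$. We choose $c_0$ small enough that Proposition \ref{prop:comp} covers these values and the value $\eta=\sqrt t/L$ used below.

Let $G=G(i\eta)$ and $R=R_{i\eta}$. Gaussian integration by parts gives
\[
\E[\Psi\Tr QG]=\E\bigl[-\Psi\,\E'\Tr(Q'GQ'G)+\E'\Tr(Q'\nabla\Psi)\Tr(Q'G)\bigr].
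\]
We replace $Q'$ by $Q_0'$, using Proposition \ref{prop:comp}. The last term becomes $\frac{16}n\Tr(\nabla\Psi\,QR)$. For $g\in\cG\setminus\{1\}$ we have $\Tr gG=0$, because $g$ anticommutes with one of $Q$, $\ii$, $T_+$, and these are invertible and commute with $G$. The squares of the four $g$ with $\kappa_g=\pm1$ sum to $2\tau_\pm$. If $\kappa_g=-1$, then $gG(z)=-G(-z)g$. So \eqref{phi0} gives
\[
\E'\Tr(Q_0'GQ_0'G)=\frac1n\bigl[(\Tr G)^2+2\tau_+\Tr G^2+2\tau_-\Tr R\bigr].
\]
Since $\Tr G^2=\Tr R-2\eta^2\Tr R^2$, we conclude that, uniformly for $c_0/n\le\eta\le n^2$,
\begin{multline}\label{loop1}
\E[\Psi(1-\eta v)]=\E\Bigl[\Psi v^2+\Psi\,\frac{4\tau_+\eta^2\Tr R^2-2(\tau_++\tau_-)\Tr R}{n^2}+\frac{16}{n^2}\Tr(\nabla\Psi\,QR)\Bigr]\\
+O\bigl(\delta_N(1+\E U^2)\bigr).
\end{multline}

Take $\Psi=1$. The middle term on the right is at most $8v/(n\eta)$ in absolute value, so
\[
\E v^2\le2+\frac{64}{(n\eta)^2}+\delta_N(1+\E U^2).
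\]
On the other hand $\E U^2\le CN^2\sup_{c_0/n\le\eta\le n^2}\E v^2<\infty$. Hence this supremum is bounded in $N$, and the error in \eqref{loop1} tends to zero.

Now set $\eta=\sqrt t/L$. Then $v=2d\sqrt t\,S(t)$. The bound just proved, with $v\le1/\eta$ for large $\eta$, gives
\begin{equation}\label{tight}
\E S(t)\le Ct^{-1/2}\qquad(t\ge1).
\end{equation}
Moreover $\Tr R=4dL^2S$ and $\Tr R^2=4dL^4S_2$. Moving $Q$ in the direction $QR$ moves $y_j$ with velocity $2L^2y_j/(y_j+t)$. Dividing \eqref{loop1} by $8$ and using \eqref{indices}, we obtain for every fixed $t>0$
\begin{equation}\label{loop}
\E\Bigl[\Psi\Bigl(\frac\beta2tS^2+\Bigl(1-\frac\beta2\Bigr)tS_2+\mu S-\frac18\Bigr)+\sum_j\frac{y_j}{y_j+t}\frac{\partial\Psi}{\partial y_j}\Bigr]\longrightarrow0 .
\end{equation}

The same computation applies to $Q_0$, with no error term in \eqref{loop1}. So both ensembles satisfy \eqref{tight} and \eqref{loop}. By Proposition \ref{prop:unique}, their point processes $\sum_j\delta_{y_j}$ have the same limit on $[0,\infty)$. For $Q_0$ this limit is the hard-edge process, which has infinitely many points. Hence the first $k$ points converge jointly.
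\end{proof}

\section{Conclusion and outlook}\label{sec:out}

For even $N$, Gaussian couplings and $q$ in the range \eqref{range}, the symmetry class determines the limiting joint law of the lowest levels of the $\mathcal N=1$ SYK model. For all odd $3\le q\le N-3$ it determines the degeneracies.

The exponent $4/5$ comes from two demands on the radius $r$. The square $r^2$ must exceed the error $n^{3/5}$ in Lemma \ref{lem:det}, and it must stay below $m/n$ in Lemma \ref{lem:typ}. We do not expect this threshold to be sharp. The method needs many more couplings than states, so it does not reach fixed $q$, where hard-edge universality remains open. We have not treated odd $N$, bulk statistics or the $\mathcal N=2$ model.

\appendix

\section{Review of Gaussian inequalities}\label{app:gauss}

Let $\xi$ be a standard Gaussian vector. We use the Poincar\'e inequality $\operatorname{Var}f\le\E|\nabla f|^2$, and the bound $\mathbb P(|f-\E f|>s)\le2e^{-s^2/2}$ for $1$-Lipschitz $f$. If $\cA$ has measure at least $1/2$, Gaussian isoperimetry \cite{Le} gives
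\begin{equation}\label{iso}
\mathbb P(\dist(\xi,\cA)\ge s)\le e^{-s^2/2}.
\end{equation}
Let $P$ be an orthogonal $n\times n$ matrix, and let $\xi'$ be either $\xi$ or an independent copy. The Hanson--Wright inequality gives
\begin{equation}\label{hw}
\mathbb P\bigl(|\xi^TP\xi'-\E\,\xi^TP\xi'|>s\bigr)\le2e^{-c\min(s^2/n,\,s)}.
\end{equation}

Let $F(\xi)$ be a smooth Lipschitz function with values in the $n\times n'$ matrices. Pisier's inequality $\E\|F-\E F\|^2\le\frac{\pi^2}4\E\|\sum_k\xi'_k\partial_kF(\xi)\|^2$, with $\xi'$ independent \cite{Pi}, followed by the noncommutative Khintchine inequality, gives
\begin{equation}\label{pisier}
\E\|F-\E F\|^2\le C\log(n+n')\,\E\max\Bigl(\Bigl\|\sum_k\partial_kF\,\partial_kF^*\Bigr\|,\Bigl\|\sum_k\partial_kF^*\partial_kF\Bigr\|\Bigr).
\end{equation}
Let $x,y$ be independent standard Gaussian vectors in $\mathbb R^n$. The iterated Khintchine inequality \cite{BLNH} states that
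\begin{equation}\label{chaos}
\E\Bigl\|\Bigl(\sum_{k,l}Z_{ijkl}x_ky_l\Bigr)_{i,j\le n}\Bigr\|\le C\log n\cdot\max\bigl(\|Z_{i|jkl}\|,\|Z_{ikl|j}\|,\|Z_{ik|jl}\|,\|Z_{il|jk}\|\bigr).
\end{equation}
Here a flattening is the tensor $Z$ viewed as a matrix, with the row indices to the left of the bar.

\section{Eigenvalue distribution from the loop equation}\label{app:loop}

\begin{proposition}\label{prop:unique}
Fix $\beta\ge1$ and $\mu\ge-1/2$. Consider sequences of random finite configurations $\{y_j\}$ in $[0,\infty)$ that satisfy \eqref{tight}, and satisfy \eqref{loop} for all $t>0$ and all $\Psi$ as in \eqref{Psi}. All such sequences converge in distribution, in the vague topology on $[0,\infty)$, to the same point process.
\end{proposition}

\begin{proof}
The measure $\sum_j(1+y_j)^{-1}\delta_{y_j}$ has total mass $S(1)$, and its mass on $(t,\infty)$ is at most $2S(t)$. By \eqref{tight}, these random measures are tight in the weak topology. Every subsequential limit comes from a configuration with $\sum_j(1+y_j)^{-1}<\infty$. The integrand of \eqref{loop} is continuous in this topology. We show that the law of the limit is unique.

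\emph{There are no points at zero.} Put $s=tS$ and $s_2=t^2S_2\le s^2$. Then
\[
\tfrac\beta2s^2+(1-\tfrac\beta2)s_2+\mu s\ \ge\ \tfrac12(s^2+s_2-s)\ \ge\ -\tfrac18 .
\]
By \eqref{loop} with $\Psi=1$ and Fatou's lemma, the limit satisfies $\E(s^2+s_2-s)\le t/4$. As $t\to0$, both $s$ and $s_2$ tend to the number $\nu$ of points at zero. A second use of Fatou's lemma gives $\E\nu^2=0$.

\emph{A differential equation.} Take $t=t_b$ in \eqref{loop}, with $1\le b\le k$. The last term there equals
\[
\frac\beta2\,\Psi\sum_{c=1}^k\sum_j\frac{y_j}{y_j+t_0}\,\frac{t_c-t_0}{(y_j+t_b)(y_j+t_c)} .
\]
Since $\Psi\le e^{-\beta(t_b-t_0)S(t_b)/2}$, the whole integrand is bounded, uniformly in the configuration and in small $t_0$. So we may pass to the subsequential limit and then let $t_0\to0$. For the limiting configuration define
\[
f_k(t_1,\dots,t_k)=\E\,\Psi_0,\qquad\Psi_0=\prod_{b=1}^k\prod_j(1+t_b/y_j)^{-\beta/2}.
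\]
This function is symmetric, takes values in $[0,1]$, is continuous on $[0,\infty)^k$, and is smooth in the interior. With $\partial_b=\partial/\partial t_b$ we have
\[
\partial_b\Psi_0=-\tfrac\beta2S(t_b)\Psi_0,\qquad\partial_b^2\Psi_0=\bigl(\tfrac{\beta^2}4S(t_b)^2+\tfrac\beta2S_2(t_b)\bigr)\Psi_0 .
\]
Multiplying the limiting identity by $\beta/2$ and summing over $b$ gives
\begin{equation}\label{pde}
\mathcal Df_k=\frac{k\beta}{16}f_k,\qquad
\mathcal D=\sum_b(t_b\partial_b^2-\mu\partial_b)+\frac\beta2\sum_{b<c}(t_b+t_c)\frac{\partial_b-\partial_c}{t_b-t_c}.
\end{equation}
On symmetric functions, the divided difference extends continuously to $\frac12(\partial_b-\partial_c)^2$ at $t_b=t_c$.

\emph{Maximum principle.} We show by induction on $k$ that $f_k$ is the same for any two subsequential limits, starting from $f_0=1$. Let $w$ be the difference of the two functions. On a face $t_b=0$ the function $f_k$ reduces to $f_{k-1}$, so $w$ vanishes on the boundary. Suppose $w_*=\sup w>0$. For small $\theta>0$, the function $w-\theta\sum_bt_b$ attains its maximum at an interior point, and $w\ge w_*/2$ there. At that point its gradient vanishes and its Hessian is nonpositive, so
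\[
0\ge\mathcal D\Bigl(w-\theta\sum_bt_b\Bigr)=\frac{k\beta}{16}w+k\mu\theta .
\]
This is false for small $\theta$. So $w\le0$, and by symmetry $w=0$.

The $f_k$ give all joint moments of the bounded variables $\prod_j(1+t/y_j)^{-\beta/2}$, $t>0$. They therefore determine the law of the entire function $\prod_j(1+t/y_j)$, and with it the law of its zeros.
\end{proof}

\end{document}
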